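# Third-Order Coding Rates under G-Normal Noise: Binary Inputs with Mean-Variance Uncertainty and Power-Limited Inputs with Variance Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** For channels with known Gaussian noise, the largest code size at a fixed error probability is known up to a constant factor. We obtain the same precision for the additive distributionally uncertain noise (ADUN) channel of Lang, Yan and Ma, whose noise law may depend on the codebook, the message and the past noise. We treat two cases. The first has binary inputs and both mean and variance uncertainty, with the two symbols farther apart than the width of the mean interval. The second has real inputs, a power constraint on each codeword, and variance uncertainty only. In both cases, the least worst-case error probability of a deterministic code of length $n$ with $N$ messages is $Q\big((nC-\log N+\frac12\log n)/\sqrt{nV}\big)+O(n^{-1/2})$, where $C$ and $V$ are the capacity and dispersion of the least favorable Gaussian channel. The second-order term is therefore Gaussian rather than G-normal. At a fixed error probability, the uncertainty costs only a bounded number of bits relative to that Gaussian channel.

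## I. Introduction

When the noise has a known Gaussian law, the largest number $N^*(n,\varepsilon)$ of messages that can be sent in $n$ channel uses with error probability $\varepsilon$ satisfies
$$\log N^*(n,\varepsilon)=nC-\sqrt{nV}\,Q^{-1}(\varepsilon)+\tfrac12\log n+O(1).\tag{1}$$
Here $C$ is the capacity, $V$ the dispersion and $Q$ the standard normal tail function. This holds under a power constraint [2], [3] and for binary inputs [4].

Nonlinear expectation theory [5] drops the assumption that the noise has a single law. In this setting, Lang, Yan and Ma [1] proposed the ADUN channel
$$Y_i=X_i+Z_i,\qquad Z_i=M_i+\delta_i,\tag{2}$$
where $M_i$ is maximally distributed on $[\underline\mu,\overline\mu]$ and $\delta_i$ is G-normal with variance interval $[\underline\sigma^2,\overline\sigma^2]$. For one symbol from $\{x_A,x_B\}$, they showed that the best threshold detector has worst-case error probability
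$$\frac{2\overline\sigma}{\overline\sigma+\underline\sigma}\,Q(a),\qquad a=\frac{x_A-x_B-(\overline\mu-\underline\mu)}{2\overline\sigma},\tag{3}$$
provided that $a>0$. This leaves open how much information the channel can carry, that is, what replaces (1).

There are two reasons to expect a different answer. First, the second term of (1) comes from the central limit theorem, and under a sublinear expectation the limit is in general G-normal. Adaptive changes of variance inflate the tail of a sum by the factor in (3), however many terms the sum has [6]. The same mechanism, in the hands of an encoder with feedback, changes the second-order term of some channels [7]. Second, independence under a sublinear expectation allows the noise law to be chosen after the codebook and the message are fixed. The noise can then steer toward a wrong codeword, and the usual random coding argument does not apply.

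The closest earlier results do not cover this situation. Lang, Yang, Zhang and Ma [8] give an upper bound on the worst-case rate for finite alphabets and families of product laws. Csiszár and Körner [9] prove first-order results for finite arbitrarily varying channels whose state may depend on the codeword. Kosut and Kliewer [10] obtain second-order results, with remainder $O(\log n)$, when the state does not depend on the message. The first- and second-order analyses of minimum distance decoding in non-Gaussian noise [11], [12] require the noise to be independent of a random codebook.

Our contributions are the following.

- For the binary-input ADUN channel with $a>0$, we prove that the least worst-case error probability with $N$ messages is
$$Q\left(\frac{nC-\log N+\frac12\log n}{\sqrt{nV}}\right)+O(n^{-1/2}),\tag{4}$$
uniformly in $N$ and $\underline\sigma$. Here $C$ and $V$ belong to the Gaussian channel with inputs $\pm a$ and unit noise variance. Linear codes with a correlation decoder attain (4).
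- For the ADUN channel without mean uncertainty, with a power constraint on each codeword, we prove (4) with the $C$ and $V$ of the Gaussian channel of variance $\overline\sigma^2$. Minimum distance decoding attains it.

Hence (1) holds in both cases, and the factor in (3) disappears for optimal codes at a fixed error probability.

The proof adds the variance that the noise leaves unused, which produces an exactly Gaussian output. We average the information density over this added noise and give it a small credit for the unused variance. The credit is large enough to cancel any gain from steering, and small enough to be absorbed by a Jensen gap in the pairwise error bound. Several ingredients are classical: completing a quadratic variation, smoothing by the remaining summands as in [13], Pratt's comparison of certainty equivalents [14], Gallager's shell ensemble [15], and the use of anti-concentration to gain a factor $n^{-1/2}$ [2].

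Section II recalls the necessary background. Section III defines codes for the ADUN channel. Section IV proves the main error bound, Section V derives the coding theorems, and Section VI concludes.

## II. Preliminaries

### A. Noise under a sublinear expectation

Let $\mathbb E$ be a sublinear expectation [5], and let $0\le\underline\sigma\le\overline\sigma$ with $\overline\sigma>0$. For bounded Lipschitz $\varphi$, a maximally distributed $M$ satisfies $\mathbb E[\varphi(M)]=\max_{[\underline\mu,\overline\mu]}\varphi$. A G-normal $\delta$ satisfies $\mathbb E[\varphi(\delta)]=u(1,0)$, where $u$ is the viscosity solution of
$$\partial_tu=\tfrac12\big(\overline\sigma^2(\partial_{xx}u)^+-\underline\sigma^2(\partial_{xx}u)^-\big),\qquad u(0,\cdot)=\varphi.$$
A variable $Y$ is independent of $X$ if $\mathbb E[\varphi(X,Y)]=\mathbb E[\mathbb E[\varphi(x,Y)]_{x=X}]$. In (2), each member of the list $M_1,\delta_1,M_2,\delta_2,\dots$ is independent of its predecessors.

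**Definition 1.** A *scenario* is a filtered probability space with a Brownian motion $W$, a progressively measurable process $\sigma_t\in[\underline\sigma,\overline\sigma]$, and $\mathcal F_{i-1}$-measurable variables $M_i\in[\underline\mu,\overline\mu]$. Its noise is $Z_i=M_i+\delta_i$, where $\delta_i=\int_{i-1}^i\sigma_t\,dW_t$.

The control representation of the G-normal distribution [16], [17], applied one coordinate at a time, gives
$$\mathbb E[\varphi(Z_1,\dots,Z_n)]=\sup_{\text{scenarios}}E[\varphi(Z_1,\dots,Z_n)].$$
We use the same supremum to define upper probabilities of events.

### B. Channels with a deterministic probability model

Logarithms are natural, and $\phi$ is the standard normal density. We treat two input laws $P_X$ together:

- **Case (B):** $P_X$ is uniform on the letters $\pm a$, where $a>0$.
- **Case (P):** $P_X=\mathcal N(0,P)$, where $P>0$. The letters are all real numbers, and $\alpha=P/(1+P)$.

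Throughout, $B$ denotes a positive constant that depends only on $a$ or $P$ and may change from line to line.

The information density for unit Gaussian noise is
$$\imath(x;y)=xy-\frac{x^2}{2}-\psi(y),\qquad \psi(y)=\log\int e^{xy-x^2/2}P_X(dx).$$
In case (B), $\psi(y)=\log\cosh(ay)-a^2/2$. In case (P), $\psi(y)=\alpha y^2/2-\frac12\log(1+P)$. In both cases,
$$0<\psi''\le B,\qquad \int e^{\imath(x;y)}P_X(dx)=1.\tag{5}$$
For words, put $\imath(\boldsymbol x;\boldsymbol y)=\sum_i\imath(x_i;y_i)$. The difference
$$\imath(\boldsymbol x';\boldsymbol y)-\imath(\boldsymbol x;\boldsymbol y)=\tfrac12\big(|\boldsymbol y-\boldsymbol x|^2-|\boldsymbol y-\boldsymbol x'|^2\big)\tag{6}$$
is affine in $\boldsymbol y$. With $\xi$ standard normal, the capacity and dispersion are
$$C=E\,\imath(a;a+\xi),\qquad V=\operatorname{Var}\imath(a;a+\xi)\qquad\text{in case (B)},\tag{7}$$
$$C=\tfrac12\log(1+P),\qquad V=\frac{P(P+2)}{2(1+P)^2}\qquad\text{in case (P)}.\tag{8}$$
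We write $Q_n(\theta)=Q\big((nC-\theta)/\sqrt{nV}\big)$.

Our codewords will satisfy
$$\frac1m\sum_{j>n-m}|x_j|^{100}\le K^{100},\qquad 1\le m\le n.\tag{9}$$
In case (B), take $K=\max(1,a)$ and call every word in $\{\pm a\}^n$ *admissible*. In case (P), take $K^{100}=\max(1,2\cdot99!!\,P^{50})$, and call a word admissible if it satisfies (9) and lies in the shell $\mathcal S=\{nP-1\le|\boldsymbol x|^2\le nP\}$.

Let $\Pi_n$ be $P_X^{\otimes n}$ conditioned on admissibility. In case (P),
$$\frac{d\Pi_n}{dP_X^{\otimes n}}\le B\sqrt n\,\mathbf 1_{\mathcal S}.\tag{10}$$
Indeed, the chi-square density gives $P_X^{\otimes n}(\mathcal S)\ge1/(B\sqrt n)$. Given $\mathcal S$, the word is rotation invariant, so the hundredth moment of a coordinate is at most $99!!\,P^{50}$. By exchangeability, the averages in (9) form a reverse martingale. Doob's inequality then shows that (9) has conditional probability at least $1/2$.

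For admissible $\boldsymbol x$ and $\boldsymbol G\sim\mathcal N(\boldsymbol x,I)$, the sum $\imath(\boldsymbol x;\boldsymbol G)$ has mean $nC+O(1)$ and variance $nV+O(1)$. The third absolute moments of its terms sum to $O(n)$. The Berry–Esseen theorem therefore gives
$$\sup_\theta\big|\Pr(\imath(\boldsymbol x;\boldsymbol G)\le\theta)-Q_n(\theta)\big|\le B/\sqrt n.\tag{11}$$

## III. Codes for channels with uncertain probability models

**Definition 2.** An $(n,N)$ code consists of codewords $\boldsymbol x(1),\dots,\boldsymbol x(N)$ and a Borel decoder $\hat w$. The upper error probability of message $w$ is
$$\overline{P_e}(w)=\sup_{\text{scenarios}}\Pr\big(\hat w(\boldsymbol x(w)+\boldsymbol Z)\ne w\big).$$
Under a given input constraint, $\varepsilon_{\rm av}(n,N)$ and $\varepsilon_{\max}(n,N)$ are the infima, over codes, of the average and the maximum of $\overline{P_e}(w)$.

**Remark 1.** The supremum is taken separately for each message, after the code is fixed. This is what independence of the noise from the input means under $\mathbb E$, and it is the convention behind (3).

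For the rest of this section and in Section IV, we scale so that $\overline\sigma=1$. Fix a word $\boldsymbol x$ and a scenario. Let $\xi_1,\dots,\xi_n$ be independent standard normal variables, independent of the scenario, and let $E_\xi$ denote integration over them alone. Define
$$y_i=x_i+\delta_i,\qquad d_i=\int_{i-1}^i(1-\sigma_t^2)\,dt\in[0,1],$$
$$G_i=y_i+\sqrt{d_i}\,\xi_i,\qquad v_i=d_i\big(1+(x_i-\psi'(y_i))^2\big).\tag{12}$$
Thus $d_i$ is the unused variance. These quantities appear only in the analysis, and the decoder does not observe them.

**Lemma 1.** Given $\mathcal F_{i-1}$, the law of $G_i$ is $\mathcal N(x_i,1)$. Also $\boldsymbol G\sim\mathcal N(\boldsymbol x,I)$. With $\bar\imath_i=E_\xi\imath(x_i;G_i)$ and $0<\lambda\le1$,
$$\operatorname{Var}_\xi\imath(x_i;G_i)\le Bv_i,\qquad \frac1\lambda\log E_\xi e^{\lambda\imath(x_i;G_i)}\le\bar\imath_i+B\lambda v_i.\tag{13}$$

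**Proof.** For real $t$, the exponential martingale gives
$$E\big[E_\xi e^{\mathrm it(G_i-x_i)}\mid\mathcal F_{i-1}\big]=e^{-t^2/2}E\Big[e^{\mathrm it\delta_i+\frac{t^2}2\int_{i-1}^i\sigma_s^2ds}\,\Big|\,\mathcal F_{i-1}\Big]=e^{-t^2/2}.$$
Successive conditioning gives the joint law.

Now drop the index and put $r=x-\psi'(y)$. By (5),
$$\imath(x;G)-\bar\imath=r\sqrt d\,\xi+(E_\xi\rho-\rho),\qquad 0\le\rho\le Bd\xi^2.$$
The last term is centered, is bounded above by $B$, and has second moment at most $Bd^2$. This gives the variance bound, and also $E_\xi e^{2\lambda(E_\xi\rho-\rho)}\le1+B\lambda^2d^2$. The Cauchy–Schwarz inequality gives the second bound in (13). ∎

## IV. Error bounds with uncertain probability models

### A. Smoothing by the remaining symbols

A positive $C^2$ function $f$ on $\mathbb R^q$ is called *$\lambda$-flat* if $|\nabla f|\le\lambda f$ and $\|\nabla^2f\|\le\lambda f$. Translations and averages preserve this property. If $\lambda\le1$, then $\log f$ is $\lambda$-Lipschitz and its Hessian is at least $-2\lambda I$. Hence, for every square-integrable random vector $X$ and every point $u$,
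$$E\log f(X)\ge\log f(u)-\lambda|EX-u|-\lambda E|X-EX|^2.\tag{14}$$

For $R\ge1$, let $k_R(u)=(1+|u|^2/R^2)^{-14}$. This function is $(B/R)$-flat and satisfies
$$(1+|s|)^{-28}\le \frac{k_R(u+s)}{k_R(u)}\le(1+|s|)^{28}.\tag{15}$$

For letters $x,x'$, define
$$z(x,x')=\int e^{\imath(x';g)}\phi(g-x)\,dg,\qquad p_{x,x'}(g)=\frac{e^{\imath(x';g)}\phi(g-x)}{z(x,x')}.$$
By (5), $\widetilde P_x(dx')=z(x,x')P_X(dx')$ is a probability measure. There are constants $b_0,p_0>0$ such that, for all letters $x$,
$$\widetilde P_x(|x'-x|\ge b_0)\ge p_0.\tag{16}$$
In case (B), take $b_0=2a$. In case (P), $\widetilde P_x=\mathcal N(\alpha x,\alpha+\alpha^2)$, so we can take $p_0=1/2$ and $b_0$ small.

Call a pair of letters *good* if $|x|,|x'|\le2K$ and $|x-x'|\ge b_0$. Call a random vector $\Delta(G)$ in $\mathbb R^q$ *regular* in either of these situations:

- $q=1$, $\Delta=\imath(x;\cdot)$, $G\sim\mathcal N(x,1)$, and $|x|\le2K$.
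- $q=2$, $\Delta=(\imath(x;\cdot),\imath(x';\cdot))$, $G$ has density $p_{x,x'}$, and $(x,x')$ is good.

**Lemma 2.** Let $\Sigma$ be a sum of independent random vectors in $\mathbb R^q$, of which $m\ge0$ are regular. Then $f(u)=Ek_R(u+\Sigma)$ is $B(R+m)^{-0.48}$-flat. If $m\ge1$, then also
$$\sup_u\Pr(|\Sigma-u|\le1)\le Bm^{-q/2},\qquad \sup f\le BR^qm^{-q/2}.\tag{17}$$

**Proof.** All assertions are preserved by convolution, so we may assume that $\Sigma=\sum_{j=1}^m\Delta_j(G_j)$ has only regular terms. The case $m=0$ is immediate.

Since $\psi'$ is strictly increasing, the components of the derivative $\Delta_j'$ are linearly independent on every interval. The parameters range over a compact set. Hence the covariance matrices of the summands are uniformly positive definite, and their moments of each order are uniformly bounded. Their characteristic functions therefore have modulus at most $e^{-|t|^2/B}$ on a fixed ball $|t|\le t_0$. Esseen's inequality [18],
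$$\sup_u\Pr(|\Sigma-u|\le1)\le c(q,t_0)\int_{|t|\le t_0}\big|Ee^{\mathrm i\langle t,\Sigma\rangle}\big|\,dt,$$
gives the first bound in (17). Summing over unit cubes gives the second.

For flatness, fix a unit vector $e$ and a nonzero, nonnegative smooth function $\zeta$ with compact support. Put
$$A_j=E\big[\zeta(G_j)\Delta_j'(G_j)\Delta_j'(G_j)^{\mathsf T}\big],\qquad \chi_j=\zeta\,\langle\Delta_j',A_j^{-1}e\rangle,\qquad \tau_j=-\frac{(\chi_jp_j)'}{p_j},$$
where $p_j$ is the density of $G_j$. The variables $(\chi_j\Delta_j')(G_j)$ and $\tau_j(G_j)$ are uniformly bounded and have means $e$ and $0$, respectively. Let $h$ be $k_R$ or one of its first partial derivatives. Integration by parts in $G_j$ gives
$$E\big\langle(\chi_j\Delta_j')(G_j),\nabla h(u+\Sigma)\big\rangle=E[\tau_j(G_j)h(u+\Sigma)].$$
Average over $j$ and use $|h|+|\nabla h|\le Bk_R$. This yields
$$|E\,\partial_eh(u+\Sigma)|\le B\,E[\Theta\,k_R(u+\Sigma)],$$
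where
$$\Theta=\Big|e-\frac1m\sum_j(\chi_j\Delta_j')(G_j)\Big|+\Big|\frac1m\sum_j\tau_j(G_j)\Big|.$$
The variable $\Theta$ is bounded, and Hoeffding's inequality gives $\Pr(\Theta>m^{-0.48})\le Be^{-m^{0.04}/B}$. By (15) and Cauchy–Schwarz,
$$E[\Theta\,k_R(u+\Sigma)]\le m^{-0.48}f(u)+Bm^{28}e^{-m^{0.04}/B}k_R(u).$$
By (15) and Jensen's inequality, $k_R(u)\le Bm^{28}f(u)$. So $f$ is $Bm^{-0.48}$-flat. It is also $(B/R)$-flat, and the claim follows. ∎

### B. Comparison with Gaussian noise for one symbol

The next lemma shows that a credit of order $\eta$ for unused variance increases a pairwise error bound by a relative amount of order only $\eta^{5/2}$. The argument in Section IV-C needs this exponent to exceed $2$.

**Lemma 3.** There is $\eta_*\in(0,1/4]$, depending only on $a$ or $P$, with the following property. Let $x,x'$ be letters with $|x|,|x'|\le\beta$, where $\beta\ge1$. Let $0<\eta\le\eta_*\beta^{-4}$, and let $f$ be $\eta$-flat on $\mathbb R^2$. Let $(y,d)\in\mathbb R\times[0,1]$ be random and independent of $\xi$, and suppose that $G=y+\sqrt d\,\xi$ has law $\mathcal N(x,1)$. With $v$ as in (12), put
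$$\Delta(g)=(\imath(x;g),\imath(x';g)),\qquad J=(J_1,J_2)=E_\xi\Delta(G)+2\eta v\,(1,1).$$
Then
$$E[e^{J_2}f(J)]\le\big(1+B(\beta^2\eta)^{5/2}\big)\,E\big[e^{\imath(x';G)}f(\Delta(G))\big].\tag{18}$$

**Proof.** Write $h(g)=e^{\imath(x';g)}f(\Delta(g))$, $r=x'-\psi'(y)$ and $v'=d(1+r^2)$. Then $v\le B\beta^2v'$.

First fix $(y,d)$ with $d>0$. Let $\nu=\mathcal N(y+td,d')$, where $|t|\le1+|r|$ and $0<d'\le d$ will be chosen below. Then $E_\nu(g-y)^2\le3v'$. Taylor's formula, (5) and the Gaussian Poincaré inequality give
$$|E_\nu\imath(x';\cdot)-E_\xi\imath(x';G)|+\operatorname{Var}_\nu\imath(x';\cdot)\le Bv'.$$
The two components of $\Delta$ differ by an affine function whose slope is at most $2\beta$ in absolute value. Therefore
$$|E_\nu\Delta-J|+E_\nu|\Delta-E_\nu\Delta|^2\le B\beta^2v'.$$
Let $\mathrm{KL}$ be the relative entropy of $\nu$ with respect to $\mathcal N(y,d)$, and set
$$D=E_\nu\imath(x';\cdot)-E_\xi\imath(x';G)-\mathrm{KL}.$$
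Jensen's inequality gives $\log E_\xi h(G)\ge E_\nu\log h-\mathrm{KL}$. Combining this with (14), we obtain
$$e^{J_2}f(J)\le e^{\rho v'-D}\,E_\xi h(G),\qquad \rho=B_0\beta^2\eta,\tag{19}$$
where $B_0$ depends only on $a$ or $P$. For $d=0$, (19) holds with $D=0$. Choose $\eta_*$ so that $\beta^2\rho\le1/8$.

*Case (B).* Let $\omega=ae^{-2a(|y|+2)}\le1$, and take $t=\operatorname{sgn}(x')\omega$ and $d'=d$. We have
$$\operatorname{sgn}(x')\,\partial_g\imath(x';g)\ge a(1-|\tanh ag|)\ge ae^{-2a|g|}.$$
So the shift raises the mean of $\imath(x';\cdot)$ by at least
$$\omega d\,aE_\xi e^{-2a(|y|+|\xi|+1)}\ge\omega^2d.$$
Since $\mathrm{KL}=\omega^2d/2$, it follows that $D\ge\omega^2d/2$. Also $v'\le Bd$. Thus $\rho v'-D$ is nonpositive outside an event $\mathcal A=\{\omega^2\le B\rho\}$, and is at most $B$ on it.

Because $y=E_\xi G$, we have $E\omega^{-10}\le BEe^{20a|G|}\le B$. Markov's inequality gives $\Pr(\mathcal A)\le B\rho^5$. Moreover, $|\log(h(g)/f(0))|\le B(1+|g|)$, so $(Eh(G)^2)^{1/2}\le B\,Eh(G)$. By Cauchy–Schwarz,
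$$E[\mathbf 1_{\mathcal A}h(G)]\le B\rho^{5/2}Eh(G).$$
Taking expectations in (19) proves (18).

*Case (P).* Take $t=r/(1+\alpha d)$ and $d'=d/(1+\alpha d)$. A direct calculation gives
$$D=\frac{r^2d}{2(1+\alpha d)}+\frac{\alpha d-\log(1+\alpha d)}2\ge\frac{r^2d}4+\frac{\alpha^2d^2}8.$$
Hence $\rho v'-D\le d\,(\rho-r^2/8-\alpha^2d/8)$. This is nonpositive outside $\mathcal A=\{r^2+\alpha^2d\le8\rho\}$, and is at most $B\rho^2$ on it. It remains to prove that
$$E[\mathbf 1_{\mathcal A}h(G)]\le B\sqrt\rho\,Eh(G).\tag{20}$$

Let $g_*=x'/\alpha$. On $\mathcal A\cap\{|\xi|\le1\}$ we have $|G-g_*|\le B\sqrt\rho$. The event $\mathcal A$ is independent of $\xi$, and $\sqrt\rho\,|g_*-x|\le B$. Therefore
$$\Pr(\mathcal A)\le B\Pr(|G-g_*|\le B\sqrt\rho)\le B\sqrt\rho\,\phi(g_*-x).\tag{21}$$
Flatness gives
$$\Big|\log\frac{h(g_*+s)}{h(g_*)}+\frac{\alpha s^2}2\Big|\le\eta(\alpha s^2+2\beta|s|).$$
So $h\le Bh(g_*)$ everywhere, and $h\ge h(g_*)/B$ within distance $1$ of $g_*$. On the unit interval that starts at $g_*$ and points toward $x$, we have $\phi(g-x)\ge e^{-1/2}\phi(g_*-x)$. Thus $Eh(G)\ge h(g_*)\phi(g_*-x)/B$. Together with (21), this proves (20). ∎

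### C. From one symbol to a block

Fix an admissible word $\boldsymbol x$ and a real number $\theta$. Put
$$\beta_i=K(n-i+1)^{0.01},\qquad \eta_i=\eta_*K^{-4}(n-i+1)^{-0.44}.$$
By (9), the $i$th letter of any admissible word is at most $\beta_i$ in absolute value. Also,
$$\beta_i^4\eta_i\le\eta_*,\qquad \sum_i(\beta_i^2\eta_i)^{5/2}\le\sum_{m\ge1}m^{-1.05}<\infty.\tag{22}$$
For a second admissible word $\boldsymbol x'$, define
$$S=E_\xi\imath(\boldsymbol x;\boldsymbol G)-\theta,\qquad S'=E_\xi\imath(\boldsymbol x';\boldsymbol G)-\theta,\qquad \Gamma=\sum_i\eta_iv_i.$$
We will split the error event according to the sign of $S+2\Gamma$.

**Lemma 4.** In every scenario, $\Pr(S+2\Gamma\le0)\le Q_n(\theta)+B/\sqrt n$.

**Proof.** Let $\Gamma_i=\sum_{j\le i}\eta_jv_j$ and $U_i=-\theta+\sum_{j\le i}\bar\imath_j+\Gamma_i$, so that $U_n=S+\Gamma$. For $\ell\ge1$, take $R=R_0\ell^{25}$ and put
$$f_i(u)=Ek_R\Big(u+\sum_{j>i}\imath(x_j;G_j)\Big).$$
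By Lemma 1, the summands are independent. By (9), at least half of them are regular. Lemma 2 therefore shows that $f_i$ is $BR^{-0.04}(n-i+1)^{-0.44}$-flat. Let $B_1$ exceed the constant in (13) by at least $1$. Choose $R_0\ge1$ so large that $f_i$ is $\lambda_i$-flat with $\lambda_i=\eta_i/(B_1\ell)$.

*Step 1: a local bound.* Jensen's inequality, (13) and (14) give
$$E_\xi f_i(u+\imath(x_i;G_i))\ge e^{-\eta_iv_i/\ell}f_i(u+\bar\imath_i+\eta_iv_i).$$
By Lemma 1, the left side has conditional expectation $f_{i-1}(u)$ given $\mathcal F_{i-1}$. Hence $e^{-\Gamma_i/\ell}f_i(U_i)$ is a supermartingale. By (17), its initial value is at most $BR/\sqrt n$. Since $R\ge\ell$,
$$\Pr(|U_n|\le\ell,\ \Gamma\le\ell)\le B\ell^{25}/\sqrt n.\tag{23}$$

*Step 2: a smoothed distribution function.* Now take $\ell=1$, and define
$$F(u)=\frac{\int_u^\infty k_{R_0}}{\int_{-\infty}^\infty k_{R_0}},\qquad F_i(u)=EF\Big(u+\sum_{j>i}\imath(x_j;G_j)\Big).$$
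The function $-F_i'$ is a positive multiple of $f_i$, so $F_i''\ge\lambda_iF_i'$. Thus $s\mapsto F_i(\lambda_i^{-1}\log s)$ is convex and decreasing. Jensen's inequality and (13) give
$$E_\xi F_i(u+\imath(x_i;G_i))\ge F_i\Big(u+\frac1{\lambda_i}\log E_\xi e^{\lambda_i\imath(x_i;G_i)}\Big)\ge F_i(u+\bar\imath_i+\eta_iv_i).$$
So $F_i(U_i)$ is a supermartingale. We also have $|F(u)-\mathbf 1_{\{u\le0\}}|\le B(1+|u|)^{-27}$. By (11) and (17),
$$EF(U_n)\le EF(\imath(\boldsymbol x;\boldsymbol G)-\theta)\le Q_n(\theta)+B/\sqrt n.\tag{24}$$

*Step 3: removing the smoothing.* If $S+2\Gamma\le0$, then $U_n\le0$ and $\Gamma\le|U_n|$. Therefore
$$\Pr(S+2\Gamma\le0)\le EF(U_n)+B\sum_{\ell=1,2,4,\dots}\ell^{-27}\Pr(|U_n|\le\ell,\ \Gamma\le\ell).$$
Now apply (23) and (24). ∎

Say that $m\in\{1,\dots,n\}$ *fails* if fewer than $p_0m/4$ of the last $m$ pairs $(x_j,x_j')$ are good. Let $L$ be one more than the largest failing $m$, with $L=1$ if none fails. Define
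$$\Lambda(\boldsymbol x,\boldsymbol x')=L^2\prod_{i=1}^nz(x_i,x_i').$$

**Lemma 5.** In every scenario,
$$\Pr(0<S+2\Gamma\le S'+2\Gamma)\le\frac{Be^{-\theta}}n\Lambda(\boldsymbol x,\boldsymbol x').\tag{25}$$
Moreover, for every admissible $\boldsymbol x$,
$$\int\Lambda(\boldsymbol x,\boldsymbol x')\,\Pi_n(d\boldsymbol x')\le B.\tag{26}$$

**Proof.** Let $\Delta_j=(\imath(x_j;\cdot),\imath(x_j';\cdot))$, and let $\widetilde G_j$ be independent with densities $p_{x_j,x_j'}$. Take $R=R_1L$ with $R_1\ge1$, and put
$$f_i(u)=Ek_R\Big(u+\sum_{j>i}\Delta_j(\widetilde G_j)\Big),\qquad u\in\mathbb R^2.$$
If $n-i\ge L$, at least $p_0(n-i)/4$ of the summands are regular. Otherwise $n-i<R$. In either case, Lemma 2 shows that $f_i$ is $B(R+n-i)^{-0.48}$-flat. Choose the constant $R_1$ so that every $f_i$ is $\eta_i$-flat.

We also have $\sup f_0\le BL^2/n$. This follows from (17) if $L\le n$, and from $f_0\le1$ if $L=n+1$.

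Let $J^{(i)}=E_\xi\Delta_i(G_i)+2\eta_iv_i(1,1)$. By Lemma 1, we may apply Lemma 3 under the conditional law given $\mathcal F_{i-1}$. It gives
$$E\big[e^{J_2^{(i)}}f_i(u+J^{(i)})\mid\mathcal F_{i-1}\big]\le\big(1+B(\beta_i^2\eta_i)^{5/2}\big)\,z(x_i,x_i')f_{i-1}(u).$$
Iterate this from $i=n$ down to $i=1$, with $u=-\theta(1,1)+\sum_{j<i}J^{(j)}$. By (22),
$$E\big[e^{S'+2\Gamma}k_R(S+2\Gamma,S'+2\Gamma)\big]\le \frac{Be^{-\theta}}n\Lambda(\boldsymbol x,\boldsymbol x').$$
Since $\mathbf 1_{\{0<u_1\le u_2\}}\le Be^{u_2}k_R(u)$ for all $R\ge1$, this proves (25).

For (26), use
$$L^2\le1+\sum_{m=1}^n(m+1)^2\mathbf 1_{\{m\text{ fails}\}}.$$
Weighting $P_X^{\otimes n}$ by $\prod_i z(x_i,x_i')$ gives the product measure $\widetilde P=\bigotimes_i\widetilde P_{x_i}$. Let $\mathcal E_m$ be the event that fewer than $p_0m/2$ of the last $m$ indices have $|x_j-x_j'|\ge b_0$. By (16) and the Chernoff bound, $\widetilde P(\mathcal E_m)\le e^{-p_0m/8}$.

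For admissible $\boldsymbol x'$, failure of $m$ implies $\mathcal E_m$. Indeed, no letter exceeds $2K$ in absolute value in case (B). In case (P), (9) shows that at most $2^{-99}m\le p_0m/4$ of the last $m$ pairs contain such a letter. Summing over $m$ proves (26) in case (B).

In case (P), we must also absorb the factor $\sqrt n$ in (10). Under $\widetilde P$, the squared norm of $k$ coordinates is a fixed multiple of a noncentral chi-square variable. For $k\ge2$ it has an independent central summand with $k-1$ degrees of freedom. It therefore lies in any unit interval with probability at most $B/\sqrt{k+1}$. Thus $\sqrt n\,\widetilde P(\mathcal S)\le B$. Conditioning on the last $m$ coordinates gives
$$\sqrt n\,\widetilde P(\mathcal E_m\cap\mathcal S)\le B\sqrt{\frac n{n-m+1}}\,e^{-p_0m/8}\le B\sqrt m\,e^{-p_0m/8}.$$
Summing over $m$ completes the proof. ∎

**Theorem 1.** In case (B) or (P), with $\overline\sigma=1$, let $\boldsymbol x(1),\dots,\boldsymbol x(N)$ be admissible, and put $\boldsymbol y=\boldsymbol x(w)+\boldsymbol\delta$. For every $\theta$ and every scenario,
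$$\Pr\big(\exists w'\ne w:\ |\boldsymbol y-\boldsymbol x(w')|\le|\boldsymbol y-\boldsymbol x(w)|\big)\le Q_n(\theta)+\frac B{\sqrt n}+\frac{Be^{-\theta}}n\sum_{w'\ne w}\Lambda(\boldsymbol x(w),\boldsymbol x(w')).\tag{27}$$

**Proof.** The difference (6) is affine and $E_\xi\boldsymbol G=\boldsymbol y$. Hence $|\boldsymbol y-\boldsymbol x'|\le|\boldsymbol y-\boldsymbol x|$ is equivalent to $S\le S'$. Apply Lemma 4 to the event $S+2\Gamma\le0$. On its complement, apply the union bound and (25). ∎

**Remark 2.** The right side of (27) does not depend on the scenario. It can therefore be averaged over random codebooks, even though the scenario is chosen after the codebook.

## V. Coding with uncertain probability models

In this section $\theta=\log N-\frac12\log n$, so that $Q_n(\theta)$ is the main term of (4).

We use a standard converse for unit Gaussian noise (see [2]). Every $(n,N)$ code has average error probability at least
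$$\frac1N\sum_w\Pr\big(\imath(\boldsymbol x(w);\boldsymbol x(w)+\boldsymbol\xi)\le\theta\big)-\frac{e^\theta}N.\tag{28}$$
To see this, note that the output has density $e^{\imath(\boldsymbol x;\boldsymbol y)}$ with respect to the probability measure $\prod_i\phi(y_i)e^{\psi(y_i)}dy_i$. The decoding sets are disjoint. So the probabilities of correct decoding with $\imath\le\theta$ sum to at most $e^\theta$. For our choice of $\theta$, the last term of (28) is $n^{-1/2}$.

### A. Coding in the ADUN channel

Let $y_0=(x_A+x_B+\overline\mu+\underline\mu)/2$ be the threshold found in [1]. Identify a binary codeword with its sign vector $\boldsymbol c$, where $c_i=1$ for $x_A$ and $c_i=-1$ for $x_B$. The *correlation decoder* maximizes $\sum_ic_i(Y_i-y_0)$ over the codewords and breaks ties in a fixed order.

**Theorem 2.** Consider the ADUN channel with inputs $x_A>x_B$, and suppose that $\overline\mu-\underline\mu<x_A-x_B$. Define $a$ by (3) and $C,V$ by (7). There is a constant $B$, depending only on $a$, such that for all $n,N\ge1$,
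$$Q_n(\theta)-\frac B{\sqrt n}\le\varepsilon_{\rm av}(n,N)\le\varepsilon_{\max}(n,N)\le Q_n(\theta)+\frac B{\sqrt n}.\tag{29}$$
The upper bound is attained with the correlation decoder, and with a linear encoder when $N$ is a power of $2$.

If instead $\overline\mu-\underline\mu\ge x_A-x_B$, then $\varepsilon_{\rm av}(n,N)=1-1/N$ for every $n$.

**Proof.** When $\boldsymbol c$ is sent,
$$\frac{Y_i-y_0}{\overline\sigma}=c_iA_i+\frac{\delta_i}{\overline\sigma},\qquad A_i\in\Big[a,\ a+\frac{\overline\mu-\underline\mu}{\overline\sigma}\Big].$$
Each value of $A_i$ in this interval corresponds to an allowed value of $M_i$.

If $a\le0$, the scenario with $A_i=0$ and $\sigma_t=\overline\sigma$ makes the output independent of the message. Every code then has average error at least $1-1/N$, and a constant decoder attains this value.

Let $a>0$. The scenario with $A_i=a$ and $\sigma_t=\overline\sigma$ gives the Gaussian channel of case (B). The lower bound follows from (28) and (11).

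For the upper bound, put $\boldsymbol y=a\boldsymbol c+\boldsymbol\delta/\overline\sigma$. Every sign vector $\boldsymbol c'$ satisfies $(c_i-c_i')c_i\ge0$, so
$$\sum_i(c_i-c_i')\frac{Y_i-y_0}{\overline\sigma}\ge\langle\boldsymbol c-\boldsymbol c',\boldsymbol y\rangle.\tag{30}$$
An error of the correlation decoder therefore implies the event in (27), for the codewords $a\boldsymbol c(w)$.

Let $k=\lceil\log_2N\rceil$, and choose a uniformly random $k\times n$ binary generator matrix. The zero message has the all-plus sign vector. Every other message has a uniformly distributed sign vector. By (26), some matrix satisfies
$$\sum_{w'\ne0}\Lambda(a\boldsymbol c(0),a\boldsymbol c(w'))\le2^kB\le2NB.$$
Since $Ne^{-\theta}/n=n^{-1/2}$, the right side of (27) is at most $Q_n(\theta)+B/\sqrt n$ for the zero message.

Multiplying the coordinates by the signs of a codeword preserves both the code and the family of laws of $\boldsymbol\delta$. The same bound therefore holds for every message. Keeping any $N$ messages proves the theorem. ∎

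### B. Coding in the ADUN channel without mean uncertainty

**Theorem 3.** Consider the channel $Y_i=X_i+\delta_i$ with real inputs, where every codeword must satisfy $|\boldsymbol x|^2\le nP\overline\sigma^2$ for a fixed $P>0$. Define $C,V$ by (8). Then (29) holds for all $n,N\ge1$, with a constant depending only on $P$. The upper bound is attained with minimum distance decoding.

**Proof.** Scale so that $\overline\sigma=1$. Draw $2N$ independent words from $\Pi_n$. By (26), there is a realization in which $\sum_{w'\ne w}\Lambda(\boldsymbol x(w),\boldsymbol x(w'))$ is at most $2NB$ on average over $w$. At least $N$ of these sums are then at most $4NB$. Keep $N$ such words. They satisfy the power constraint, and Theorem 1 gives the upper bound.

For the lower bound, use the scenario $\sigma_t=1$. Append to each codeword one coordinate, ignored by the decoder, so that its squared norm becomes $(n+1)P$. By rotation invariance, each probability in (28) equals its value for the admissible word $(\sqrt P,\dots,\sqrt P)$. By (11), the average error is at least $Q_{n+1}(\theta)-B/\sqrt n$. Finally, $|Q_{n+1}(\theta)-Q_n(\theta)|\le B/\sqrt n$ uniformly in $\theta$. ∎

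**Corollary 1.** Fix $\varepsilon\in(0,1)$. For the channel of Theorem 2 with $a>0$, and for the channel of Theorem 3, the largest code size with upper error probability at most $\varepsilon$ satisfies
$$\log N^*(n,\varepsilon)=nC-\sqrt{nV}\,Q^{-1}(\varepsilon)+\tfrac12\log n+O(1).$$
This holds under both the average and the maximal criterion. The $O(1)$ term is uniform in $\underline\sigma\in[0,\overline\sigma]$.

**Proof.** Invert (29), using $Q^{-1}(\varepsilon\pm B/\sqrt n)=Q^{-1}(\varepsilon)+O(n^{-1/2})$. ∎

**Remark 3.** When $\underline\sigma=\overline\sigma$ and $\underline\mu=\overline\mu$, Corollary 1 is the classical expansion (1). Neither decoder needs to know the variance interval.

**Remark 4.** The bound (29) is not informative for error probabilities far below $n^{-1/2}$. In that range, the classical symmetrization behind Lévy's inequality can be used. If the minimum distance decoder prefers $\boldsymbol x'$ to $\boldsymbol x$ at $\boldsymbol y$, it also does so at $\boldsymbol G$ whenever $\langle\boldsymbol x'-\boldsymbol x,\boldsymbol G-\boldsymbol y\rangle\ge0$. This has conditional probability at least $1/2$. By Lemma 1 and (30), $\varepsilon_{\rm av}(n,N)$ lies between its Gaussian value and twice that value, for both channels of Corollary 1. This determines the capacity and shows that the error exponents are the Gaussian ones. It does not give the second-order term, because a factor $2$ in $\varepsilon$ changes $\log N^*$ by order $\sqrt n$.

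## VI. Conclusion

We have determined the largest code size of the ADUN channel up to a constant factor, at every fixed worst-case error probability. The result covers binary inputs with mean and variance uncertainty, and power-limited real inputs with variance uncertainty alone. For binary inputs, mean uncertainty reduces the symbol spacing by $\overline\mu-\underline\mu$, and communication is impossible when no spacing remains. Otherwise, variance uncertainty enters the first three terms of the expansion only through $\overline\sigma$, although $\underline\sigma$ affects the threshold detection of a single symbol.

The constants in our proofs are large and are not intended for numerical design. We have not determined whether $\underline\sigma$ affects the bounded fourth term. The corresponding expansions for fading channels, and for power-limited inputs with mean uncertainty, are also not treated here.
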